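\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[Observability from measurable sets: an elementary proof]
{An Elementary Proof of the Observability Inequality from Measurable Sets for a One-Dimensional Degenerate Parabolic Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Liu, Wu, Yang and Zhang proved that the equation $y_t=(x^\alpha y_x)_x$ on $(0,1)$, with $0<\alpha<2$ and the usual boundary conditions, is observable in the $L^1$ norm from every space-time set of positive measure. We give a short proof of this theorem. At each positive time, the solution is very close to a fixed power of $x$ times a polynomial in $x^{2-\alpha}$. Lagrange interpolation bounds this polynomial, and a telescoping sum gives the result. No Carleman estimate, spectral inequality, analytic regularity theorem or observability result for open sets is used. The constant obtained depends on the observation set only through its measure.
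\end{abstract}

\maketitle

\section{Introduction}

An observability inequality bounds the final state of an evolution equation by the values of the solution on a given region, and by duality it yields controls supported in that region. For degenerate diffusions the basic model is $y_t=(x^\alpha y_x)_x$ on $(0,1)$ with $0<\alpha<2$. In \cite{CMV}, Cannarsa, Martinez and Vancostenoble proved its observability from open sets by means of Carleman estimates and Hardy-type inequalities. In \cite{BP}, Buffe and Phung used Carleman estimates to prove a spectral inequality on open sets, and the optimal exponent was later found in \cite{BPS}. In \cite{MRR,Moyano}, boundary controls were constructed as explicit series by the flatness method.

Observation from sets that are only measurable has required further tools. For non-degenerate equations, the method of \cite{AE,PW,AEWZ} combines propagation of smallness for analytic functions with a telescoping series at a Lebesgue density point. Heat equations with bounded space-time potentials were treated recently in \cite{Zhu,WZ}. For the degenerate equation above, observability from every space-time set of positive measure is the main result of Liu, Wu, Yang and Zhang \cite[Theorem 2.1]{LWYZ}. Their proof starts from the small-time observability cost on open sets given by \cite{BP}. It then uses analyticity estimates for elliptic equations, propagation of smallness \cite{Vessella} in time and in space, and a density point argument. Later results in higher dimensions, which give observability for $0<\alpha<1$, also rest on Carleman estimates \cite{YGGS,LW}.

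This paper proves the theorem of \cite{LWYZ}, for all $\alpha\in(0,2)$, without any of these four inputs. The idea is to expand the solution at the degenerate point, instead of staying away from it. Let $Av=(x^\alpha v_x)_x$ and $\beta=\max\{1-\alpha,0\}$. Repeated integration from $x=0$ gives, for $v\in\cD(A^N)$ and $N\ge1/(2-\alpha)$, a polynomial $P$ of degree less than $N$ such that
\[
\sup_{0<x<1}\big|v(x)-x^\beta P(x^{2-\alpha})\big|\le \frac{C^N}{(N!)^2}\,\|A^Nv\|_{L^2(0,1)}.
\]
When $v=y(t)$, the smoothing estimate for $A^Ny(t)$ costs only one factor $N!$. The other factor outweighs the exponential cost of bounding $P$ by its values on a set of positive measure. The approximation holds on the whole interval, so no separate argument is needed to reach the degenerate point.

The individual devices have precedents. Expansions by iterated integration from an endpoint underlie the flatness method \cite{MRR}, and the series in powers of $x^{2-\alpha}$, familiar from Bessel functions, is used in \cite{Moyano}. The combination of Taylor approximation with a Remez inequality appears in Kovrijkine's work \cite{Kovrijkine}, whose methods were adapted to the Fourier--Bessel transform in \cite{GJ,Hankel}. For the non-degenerate heat equation, Lagrange interpolation is used in \cite[Section 3.2]{GLMO}, \cite[Lemma A.1]{Marbach} and \cite[Proposition 3.2]{Zhu}. The last of these contains the computation of Lemma \ref{lem:remez} below, with a cosine in place of $x^{2-\alpha}$. The telescoping series comes from \cite{Miller,PW}. Observation at a sequence of times appears in \cite{BM}, and times are selected by measure, without density points, in \cite[Proposition 2.2]{WZ} and \cite[Section 5.1]{LW}. The contribution here is the observation that the finite expansion displayed above, applied directly to the solution, replaces both the Carleman estimate and the analyticity theory.

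Section 2 formulates the problem and states the main result, Theorem \ref{thm:main}. Section 3 contains its proof. Section 4 records the consequences for the adjoint and the controlled equations. The Stackelberg--Nash game to which the inequality is applied in \cite{LWYZ} is not revisited.

\section{Problem formulation and main result}

Let $T>0$, $I=(0,1)$ and $\alpha\in(0,2)$. All functions are real-valued. We write $\|\cdot\|_p$ for the norm of $L^p(I)$, $\|\cdot\|$ for $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(I)$. The Lebesgue measure of a set $S$ is $|S|$, and its characteristic function is $\chi_S$.

Let $H^1_\alpha(I)$ consist of those $v\in L^2(I)$ which are locally absolutely continuous on $(0,1]$ and satisfy $x^{\alpha/2}v_x\in L^2(I)$ and $v(1)=0$. Define
\[
Av=(x^\alpha v_x)_x,\qquad
\cD(A)=\big\{v\in H^1_\alpha(I):(x^\alpha v_x)_x\in L^2(I),\ BC_\alpha(v)=0\big\},
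\]
where
\[
BC_\alpha(v)=
\begin{cases}
v(0), & 0<\alpha<1,\\
(x^\alpha v_x)(0), & 1\le\alpha<2.
\end{cases}
\]
For $v\in\cD(A)$, the function $x^\alpha v_x$ is absolutely continuous on $[0,1]$, and so is $v$ if $\alpha<1$. Given $y_0\in L^2(I)$, we study
\begin{equation}\label{eq:main}
\begin{cases}
y_t-Ay=0, & (x,t)\in I\times(0,T),\\
y(1,t)=BC_\alpha\big(y(\cdot,t)\big)=0, & t\in(0,T),\\
y(x,0)=y_0(x), & x\in I.
\end{cases}
\end{equation}

The only fact about $A$ that we quote is the one behind the well-posedness of \eqref{eq:main}: the operator $A$ is self-adjoint and nonpositive in $L^2(I)$, and the solution is $y(t)=e^{tA}y_0$ (see \cite{CMP,CMV}). In particular, $\|y(t)\|$ is nonincreasing. Since $\lambda^Ne^{-r\lambda}\le N!\,r^{-N}$ for $\lambda\ge0$ and $r>0$, the spectral theorem gives $y(t)\in\cD(A^N)$ and
\begin{equation}\label{eq:smooth}
\|A^Ny(t)\|\le\frac{N!}{(t-s)^N}\,\|y(s)\|,\qquad 0\le s<t\le T,\quad N\ge1.
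\end{equation}

\begin{theorem}\label{thm:main}
Let $T>0$ and $\alpha\in(0,2)$, and let $D\subset I\times(0,T)$ be measurable with $|D|>0$. There is a constant $C=C(\alpha,T,|D|)\ge1$ such that, for every $y_0\in L^2(I)$, the solution of \eqref{eq:main} satisfies
\begin{equation}\label{eq:obs}
\|y(T)\|\le C\int_D|y(x,t)|\,dx\,dt.
\end{equation}
More precisely, if $|D|\ge\rho T$ with $\rho\in(0,1]$, one can take $C=e^{M(1+1/T)}$, where $M>0$ depends only on $\alpha$ and $\rho$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 2.1]{LWYZ}. There the constant may depend on the set $D$ itself and on an auxiliary exponent $\mu$ inherited from \cite{BP}, which has to be defined separately when $\alpha=1$. That exponent enters the statement only through the constant, and it is not needed here.
\end{remark}

\section{The proof of Theorem \ref{thm:main}}

Throughout this section,
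\[
\kappa=2-\alpha\in(0,2),\qquad \beta=\max\{1-\alpha,0\}\in[0,1),\qquad m=\lceil1/\kappa\rceil .
\]
We first check that a fixed power of $A$ controls the supremum norm.

\begin{lemma}\label{lem:bounded}
There is $C_0=C_0(\alpha)$ such that $\|v\|_\infty\le C_0\|A^mv\|$ for all $v\in\cD(A^m)$.
\end{lemma}

\begin{proof}
If $\alpha<1$, then $m=1$. Since $v(0)=v(1)=0$, Rolle's theorem gives a zero of $x^\alpha v_x$. Hence $|v_x|\le x^{-\alpha}\|Av\|$, and $\|v\|_\infty\le\|Av\|/(1-\alpha)$.

Let $\alpha\ge1$. Take $2\le p\le q\le\infty$ with $1/p-1/q\le\kappa/2$, and $w\in\cD(A)$ with $Aw\in L^p(I)$. Since $x^\alpha w_x$ vanishes at $0$, H\"older's inequality gives $|w_x(s)|\le s^{\kappa-1-1/p}\|Aw\|_p$. Writing $w=-\int_0^1w_x(s)\chi_{(0,s)}\,ds$ and using Minkowski's inequality, we get
\[
\|w\|_q\le\|Aw\|_p\int_0^1s^{\kappa-1-1/p+1/q}\,ds\le\frac2\kappa\,\|Aw\|_p .
\]
Apply this to $w=A^{m-1}v,\dots,Av,v$ in turn, starting from $p=2$ and lowering $1/p$ by $1/(2m)\le\kappa/2$ at each step. The result is $\|v\|_\infty\le(2/\kappa)^m\|A^mv\|$.
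\end{proof}

The map $t\mapsto A^my(t)$ is continuous in $L^2(I)$ for $t>0$. By Lemma \ref{lem:bounded}, the solution $y$ is therefore continuous on $I\times(0,T]$, and we may use its pointwise values.

The main step is the following Taylor formula at the degenerate point.

\begin{lemma}\label{lem:taylor}
There is $C_1=C_1(\alpha)$ with the following property. For every integer $N\ge m$ and every $v\in\cD(A^N)$, there is a polynomial $P$ of degree less than $N$ such that
\begin{equation}\label{eq:taylor}
\big\|v-x^\beta P(x^\kappa)\big\|_\infty\le\frac{C_1^N}{(N!)^2}\,\|A^Nv\|.
\end{equation}
\end{lemma}

\begin{proof}
For $f\in L^\infty(I)$, put
\[
Kf(x)=\int_0^xs^{-\alpha}\int_0^sf(r)\,dr\,ds .
\]
The integral converges because $\alpha<2$. The operator $K$ preserves positivity, and
\begin{equation}\label{eq:powers}
Kx^p=\frac{x^{p+\kappa}}{(p+1)(p+\kappa)},\qquad p\ge0 .
\end{equation}
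Since $|K^nf|\le\|f\|_\infty K^n1$ and $(k-1)\kappa+1\ge k\kappa/2$ for $k\ge1$, it follows that
\begin{equation}\label{eq:volterra}
\|K^nf\|_\infty\le\|f\|_\infty\prod_{k=1}^n\frac1{((k-1)\kappa+1)\,k\kappa}
\le\frac{(2/\kappa^2)^n}{(n!)^2}\,\|f\|_\infty .
\end{equation}

Let $w\in\cD(A)$ with $Aw$ bounded. Then $x^\alpha(w-KAw)_x$ equals the constant $b=(x^\alpha w_x)(0)$. If $\alpha\ge1$, then $b=0$, so $w-KAw$ is constant. If $\alpha<1$, then $w-KAw$ vanishes at $0$, so it equals $bx^{1-\alpha}/(1-\alpha)$. In both cases,
\begin{equation}\label{eq:onestep}
w=cx^\beta+KAw\quad\text{for some }c\in\R .
\end{equation}

Now let $n=N-m$. The functions $v,Av,\dots,A^nv$ are bounded by Lemma \ref{lem:bounded}. Applying \eqref{eq:onestep} to $w=A^kv$ for $0\le k<n$ gives
\[
v=\sum_{k=0}^{n-1}c_kK^kx^\beta+K^nA^nv .
\]
By \eqref{eq:powers}, the sum has the form $x^\beta P(x^\kappa)$ with $P$ of degree less than $N$. The last term is estimated by \eqref{eq:volterra}. Since $\|A^nv\|_\infty\le C_0\|A^Nv\|$ and $N!\le N^mn!\le2^{mN}n!$, we obtain \eqref{eq:taylor}.
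\end{proof}

The next lemma will select the interpolation nodes in space and, later, the observation times.

\begin{lemma}\label{lem:points}
Let $E\subset\R$ be measurable, and let $d_0,d_1,\dots$ be a finite or infinite sequence of positive numbers with $\sum_jd_j<|E|$. Then there are points $p_0>p_1>\cdots$ in $E$ such that $p_j-p_{j+1}\ge d_j$ for each $j$.
\end{lemma}

\begin{proof}
Choose a compact set $E_0\subset E$ with $|E_0|>\sum_jd_j$. Define recursively $p_j=\max E_j$ and $E_{j+1}=E_j\cap(-\infty,p_j-d_j]$. Since $|E_{j+1}|\ge|E_j|-d_j$, none of these compact sets is empty.
\end{proof}

Lagrange interpolation now gives a rough form of the Remez inequality.

\begin{lemma}\label{lem:remez}
Let $\delta\in(0,1)$, and let $F\subset[\delta,1)$ be measurable with $|F|\ge\delta$. Let $N\ge1$ and $Q(x)=x^\beta P(x^\kappa)$, where $P$ is a polynomial of degree less than $N$. Then
\[
\|Q\|_\infty\le\frac1\delta\Big(\frac{2e}{\kappa\delta^2}\Big)^N\sup_F|Q| .
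\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:points}, the set $F$ contains points $x_1>\dots>x_N$ with consecutive gaps at least $\delta/N$. Put $s_i=x_i^\kappa$. On $[\delta,1]$ we have $(x^\kappa)'\ge\kappa\delta$ and $x^\beta\ge\delta$. Hence
\[
|s_i-s_j|\ge\frac{\kappa\delta^2}{N}\,|i-j|,\qquad |P(s_i)|\le\frac1\delta\sup_F|Q| .
\]
For $s\in[0,1]$, Lagrange's formula gives $|P(s)|\le\sum_i|P(s_i)|\prod_{j\ne i}|s_i-s_j|^{-1}$. Moreover,
\[
\sum_{i=1}^N\prod_{j\ne i}\frac1{|s_i-s_j|}
\le\sum_{i=1}^N\frac{\big(N/(\kappa\delta^2)\big)^{N-1}}{(i-1)!\,(N-i)!}
=\Big(\frac{2}{\kappa\delta^2}\Big)^{N-1}\frac{N^N}{N!}
\le\Big(\frac{2e}{\kappa\delta^2}\Big)^N .
\]
Since $\|Q\|_\infty\le\max_{[0,1]}|P|$, the lemma follows.
\end{proof}

Together, Lemmas \ref{lem:taylor} and \ref{lem:remez} yield an interpolation inequality at a single time.

\begin{theorem}\label{thm:inter}
Let $\alpha\in(0,2)$ and $\delta\in(0,1)$. There is $B=B(\alpha,\delta)\ge2$ such that every solution of \eqref{eq:main} satisfies
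\begin{equation}\label{eq:inter}
\|y(t)\|\le B^N\bigg(\sup_{x\in F}|y(x,t)|+\frac{\|y(s)\|}{\big(N(t-s)\big)^N}\bigg)
\end{equation}
for all $0\le s<t\le T$, all integers $N\ge m$, and all measurable $F\subset[\delta,1)$ with $|F|\ge\delta$.
\end{theorem}

\begin{proof}
Let $Q=x^\beta P(x^\kappa)$ be given by Lemma \ref{lem:taylor} for $v=y(t)$, and put $R=\|y(t)-Q\|_\infty$. By \eqref{eq:smooth} and $N!\ge(N/e)^N$,
\[
R\le\frac{C_1^N}{N!\,(t-s)^N}\,\|y(s)\|\le\Big(\frac{eC_1}{N(t-s)}\Big)^N\|y(s)\| .
\]
By Lemma \ref{lem:remez},
\[
\|y(t)\|\le\|Q\|_\infty+R
\le\frac1\delta\Big(\frac{2e}{\kappa\delta^2}\Big)^N\Big(\sup_{x\in F}|y(x,t)|+R\Big)+R .
\]
These two estimates give \eqref{eq:inter}.
\end{proof}

It remains to apply \eqref{eq:inter} along a sequence of times, doubling $N$ at each step.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\rho\in(0,1]$ satisfy $|D|\ge\rho T$; for instance, $\rho=|D|/T$. Put $\delta=\rho/8$, and let $B=B(\alpha,\delta)$ be the constant of Theorem \ref{thm:inter}.

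\smallskip
{\it Step 1. A set on which $y$ is small.}
Fix any $\varepsilon>\frac2{\rho T}\int_D|y|\,dx\,dt$. By Chebyshev's inequality, the part of $D$ where $|y|>\varepsilon$ has measure at most $\rho T/2$. Hence the Borel set
\[
G=\big\{(x,t)\in[\delta,1)\times(0,T):|y(x,t)|\le\varepsilon\big\}
\]
has measure at least $\rho T/2-\delta T=3\delta T$. Put
\[
G_t=\{x:(x,t)\in G\},\qquad E=\{t\in(0,T):|G_t|\ge\delta\}.
\]
Fubini's theorem gives $|G|\le|E|+\delta T$, so $|E|\ge2\delta T$.

\smallskip
{\it Step 2. The observation times.}
Set
\[
N_0=m+\Big\lceil\frac{B^3}{\delta T}\Big\rceil,\qquad N_j=2^jN_0\quad(j\ge0).
\]
Then $\sum_{j\ge0}B^3/N_j=2B^3/N_0<|E|$. By Lemma \ref{lem:points}, there are times $t_0>t_1>\cdots$ in $E$ with $N_j(t_j-t_{j+1})\ge B^3$ for all $j$. Inequality \eqref{eq:inter}, with $t=t_j$, $s=t_{j+1}$, $N=N_j$ and $F=G_{t_j}$, gives
\[
\|y(t_j)\|\le B^{N_j}\varepsilon+B^{-2N_j}\|y(t_{j+1})\| .
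\]

\smallskip
{\it Step 3. Summation.}
Multiplying by $B^{-2N_j}$ and using $N_{j+1}=2N_j$, we find
\[
B^{-2N_j}\|y(t_j)\|-B^{-2N_{j+1}}\|y(t_{j+1})\|\le B^{-N_j}\varepsilon .
\]
We sum over $j\ge0$. Since $B^{-2N_j}\|y(t_j)\|\le B^{-2N_j}\|y_0\|\to0$ and $\sum_jB^{-N_j}\le1$, we get
\[
\|y(T)\|\le\|y(t_0)\|\le B^{2N_0}\varepsilon .
\]
Neither $B$ nor $N_0$ depends on $\varepsilon$. Therefore
\[
\|y(T)\|\le\frac{2B^{2N_0}}{\rho T}\int_D|y(x,t)|\,dx\,dt .
\]
Finally, $N_0\le m+1+8B^3/(\rho T)$, so this constant is at most $e^{M(1+1/T)}$ for some $M=M(\alpha,\rho)>0$.
\end{proof}

\section{The adjoint equation and null controllability}

The control problems of \cite{LWYZ} use the observability inequality through the adjoint state $z(t)=e^{(T-t)A}z_T$, where $z_T\in L^2(I)$. We record the corresponding statements, together with the standard dual form of \eqref{eq:obs}.

\begin{corollary}\label{cor:adjoint}
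Let $\alpha$, $T$, $D$ and $C$ be as in Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] For every $z_T\in L^2(I)$, we have $\|z(0)\|\le C\int_D|z|\,dx\,dt$.
\item[(ii)] If $z_T\ne0$ and $\omega\subset I$ is measurable with $|\omega|>0$, then $\|\chi_\omega z(t)\|>0$ for every $t\in[0,T)$.
\item[(iii)] For every $y_0\in L^2(I)$, there is $u\in L^\infty(D)$ with $\|u\|_{L^\infty(D)}\le C\|y_0\|$ such that the solution of $y_t=Ay+\chi_Du$, $y(0)=y_0$, satisfies $y(T)=0$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $z(T-\cdot)$ solves \eqref{eq:main}, and reflection in time preserves $|D|$. This gives (i).

For (ii), suppose that $z(\cdot,t)=0$ almost everywhere on $\omega$ for some $t<T$, and put $\delta=|\omega|/2$. The set $F$ of zeros of $z(\cdot,t)$ in $[\delta,1)$ has measure at least $\delta$. Apply \eqref{eq:inter} to $z(T-\cdot)$ between the times $0$ and $T-t$, and let $N\to\infty$. This gives $z(t)=0$. Since $e^{(T-t)A}$ is injective by the spectral theorem, $z_T=0$.

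For (iii), part (i) shows that $z|_D\mapsto-\langle y_0,z(0)\rangle$ is a well-defined linear functional on a subspace of $L^1(D)$, of norm at most $C\|y_0\|$. By the Hahn--Banach theorem, it is represented by some $u\in L^\infty(D)$ with the same bound. Duhamel's formula then gives
\[
\langle y(T),z_T\rangle=\langle y_0,z(0)\rangle+\int_Duz\,dx\,dt=0
\]
for all $z_T\in L^2(I)$, so $y(T)=0$.
\end{proof}

\end{document}
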